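# Tight Bounds on the Active Parameters of Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparsely activated model, such as a mixture of experts or a hashed feature map, can hold any number of random parameters and read only a few for each input. We ask whether this makes the Gaussian process (GP) limit cheaper to reach. For the RBF kernel on $[0,1]^d$, we determine how many parameters must be active if $n$ noisy queries are not to separate the model from the GP. The answer is $n^{o(1)}$ when $d=o(\log n)$, and $n^{1+o(1)}$ when $\omega(\log n)\le d\le n^{o(1)}$. The lower bound covers every architecture with independently drawn parameters. The upper bound is an explicit sampler that withstands adaptively chosen queries.

## 1 Introduction

### 1.1 Motivation

A GP prior is often replaced by a finite model with independent random parameters, such as a random feature expansion [1] or a wide network [2]. The resulting function can be drawn once and evaluated wherever a learning algorithm later chooses to look [3]. For a dense model, the cost of each evaluation grows with the number of degrees of freedom that the data can resolve.

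Sparse activation appears to offer a way out. Random binning [1] and mixtures of experts [4] separate the total number of parameters from the number used per input, so counting parameters gives no obstruction. With suitably chosen parameters, sparse networks do match dense ones on Lipschitz functions at a much lower cost [5]. To our knowledge it has not been known whether such savings are possible for *priors*. We show that, for the RBF kernel, polynomial savings end at dimension $\log n$.

### 1.2 Models and tests

A *model* is a family of functions $F_\theta$, where $\theta$ is a uniformly random bit string of any finite length. It has *$m$ active bits* if, for every input $x$, the map $\theta\mapsto F_\theta(x)$ is computed by a decision tree of depth at most $m$. Each address may therefore depend on $x$ and on all bits read so far. Computation and fixed constants are free. A network that reads $a$ independent parameters per input, router included, each generated from $w$ bits, has $m\le aw$.

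An *$n$-query test* chooses $x_1,\dots,x_n$, possibly adaptively, and observes
$$y_t=F_\theta(x_t)+\sigma\xi_t,\qquad \xi_t\ \text{i.i.d. }\mathcal N(0,1).$$
It may be randomised and computationally unbounded. It knows the model, but not $\theta$. We write $\mathrm{Adv}_n(F)$ for the supremum, over tests, of the total variation (TV) distance between this transcript and the one obtained from a draw of the target GP.

Unless stated otherwise, the target is the centred GP on $[0,1]^d$ with kernel $e^{-|x-y|^2/2}$. Asymptotic statements have $n\to\infty$, $d=d(n)$ and $\sigma>0$ fixed.

### 1.3 Outline

Section 2 gives the lower bound, and a second lower bound for rougher kernels. Section 3 constructs samplers, and section 4 combines the bounds. Proofs are in the appendices.

## 2 Sparsely Activated Models

Lower bounds on the number of features are known for Fourier features [6], for weighted random binning [7], and for the output dimension of kernel embeddings [8]. They concern a particular construction or the total number of features, and so do not constrain a general sparse model. The following bound does.

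**Lemma 1.** *Fix $\alpha\in(0,1)$ and let $d/\log n\to\infty$. Every model with $\mathrm{Adv}_n(F)\le1-\alpha$ has at least $n^{1-o(1)}$ active bits. This remains true if only non-adaptive tests are allowed.*

The proof first uses finite differences, as in low-degree testing [9], to force $F_\theta$ very close to a polynomial. Two such functions that agree on most inputs must be very close everywhere in mean square. Resampling roughly a $1/m$ fraction of the bits therefore barely changes the law of the data. Hypercontractivity then limits the information that the data carry about $\theta$ to roughly $m$ bits, whereas GP data carry nearly $n$.

Setting the noise stability of a sampler against small-set expansion is an idea of Lovett and Viola [10], who used it for good error-correcting codes. Hypercontractivity has also been used against random-oracle constructions of pseudorandom codes [11]. Our target has no minimum distance and is visible only through $n$ noisy values.

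### 2.1 Feed-forward models

Call a model *feed-forward* if its bits can be ordered so that every evaluation reads them in increasing order. This includes sparse networks of any depth without weight sharing, where the router of each layer depends on earlier layers. For these models, smoothness of the kernel is not needed.

**Lemma 2.** *Let the target have kernel $\sum_kc_k\langle x,y\rangle^k$ on the unit sphere of $\mathbb R^d$. Assume the $c_k\ge0$ are fixed and summable, and that $c_k\ge c^k$ for some $c>0$ and all large even $k$. Fix $\alpha\in(0,1)$ and let $d/\log n\to\infty$. Every feed-forward model with $\mathrm{Adv}_n(F)\le1-\alpha$ has at least $n^{1-o(1)}$ active bits.*

The assumption holds for Matérn kernels and for the infinite-width limit of a one-hidden-layer ReLU network, whose even coefficients decay polynomially. The proof borrows the device of exposing frequently read locations from [12].

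## 3 Matrix Product Features (MPF)

For inputs fixed in advance, Stephenson, Allison and Pyzer-Knapp [13] show that $O(n^2\log n)$ Fourier features give small TV distance. Optimal TV rates in the width of a network are known when the number of inputs is fixed [14]. Spectral approximation needs only $\tilde O(n/\sigma^2)$ features [6], but constant spectral error does not imply small TV distance. None of these results covers adaptive queries.

We use the random tensor trains of Rakhshan and Rabusseau [15], with complex entries.

> **Algorithm 1: MPF sampling.** The parameters are an even integer $s$, a bond dimension $b=ds^2$ and a number of features $D$.
>
> 1. For $i\le d$ and $0\le j<s$, draw a matrix $A_{i,j}$ of independent standard complex Gaussians. Its size is $1\times b$ for $i=1$, $b\times1$ for $i=d$, and $b\times b$ otherwise.
> 2. Put $A_i(t)=e^{-t^2/2}\sum_{j<s}A_{i,j}\,t^j/\sqrt{j!}$.
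> 3. Define a feature by $x\mapsto\sqrt2\,b^{-(d-1)/2}\,\mathrm{Re}\,[A_1(x_1)\cdots A_d(x_d)]$.
> 4. Return $D^{-1/2}$ times the sum of $D$ independent features.

**Lemma 3.** *Let $d\ge2$, $\sigma,\delta\in(0,1]$ and $L=\log(3nd/(\sigma\delta))$. For suitable $s$ and $D$, Algorithm 1 with finitely many bits per Gaussian is a model with $\mathrm{Adv}_n\le\delta$. Its number of active bits, and the number of arithmetic operations per evaluation, are at most*
$$\frac{n}{\sigma^2\delta}\,\mathrm{poly}(d,L).$$

The proof replaces the features one at a time by Lindeberg's method, which has also been applied to network limits [16]. Adaptivity is handled by a bound on iterated stochastic integrals (Lemma 9). The case $\sigma>1$ reduces to $\sigma=1$, since a test can add its own noise.

### 3.1 Low dimension

In low dimension the standard Taylor features [17] suffice. We record this to locate the threshold.

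**Lemma 4.** *If $d=o(\log n)$, some model with $n^{o(1)}$ active bits has $\mathrm{Adv}_n=o(1)$.*

## 4 The dimension threshold

Fix $\delta\in(0,1)$, and let $m^*(n,d)$ be the least number of active bits of a model with $\mathrm{Adv}_n\le\delta$. Lemmas 1, 3 and 4 give our main result.

**Theorem 5.**
$$m^*(n,d)=\begin{cases}n^{o(1)}&\text{if } d=o(\log n),\\ n^{1+o(1)}&\text{if } d=\omega(\log n)\text{ and }d=n^{o(1)}.\end{cases}$$
*The exponents are the same for adaptive and non-adaptive tests.*

## 5 Discussion and conclusion

Both upper bounds are attained by dense models. In these two regimes, routing therefore cannot improve the exponent of $n$, however many parameters are available.

Independence of the parameters is essential. A table filled with a discretised GP path needs only one lookup, so our lower bounds concern priors and initialisations, not trained models. The polynomial in Lemma 3 is large, and we do not claim that Algorithm 1 is practical.

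## References

[1] A. Rahimi and B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.

[2] R. Neal. *Bayesian Learning for Neural Networks*. Springer, 1996.

[3] J. Wilson, V. Borovitskiy, A. Terenin, P. Mostowsky and M. Deisenroth. Efficiently sampling functions from Gaussian process posteriors. ICML, 2020.

[4] N. Shazeer et al. Outrageously large neural networks: the sparsely-gated mixture-of-experts layer. ICLR, 2017.

[5] C. Baykal, N. Dikkala, R. Panigrahy, C. Rashtchian and X. Wang. A theoretical view on sparsely activated networks. NeurIPS, 2022.

[6] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker and A. Zandieh. Random Fourier features for kernel ridge regression. ICML, 2017.

[7] M. Kapralov, N. Nouri, I. Razenshteyn, A. Velingker and A. Zandieh. Scaling up kernel ridge regression via locality sensitive hashing. AISTATS, 2020.

[8] S. Mahabadi, S. Silwal and T. Wagner. Random Fourier features in near-linear time. arXiv:2610.14751, 2026.

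[9] N. Alon, T. Kaufman, M. Krivelevich, S. Litsyn and D. Ron. Testing Reed–Muller codes. *IEEE Trans. Inf. Theory*, 2005.

[10] S. Lovett and E. Viola. Bounded-depth circuits cannot sample good codes. *Computational Complexity*, 2012.

[11] S. Garg, S. Gunn and M. Wang. Black-box crypto is useless for pseudorandom codes. 2025.

[12] B. Barak and M. Mahmoody. Merkle puzzles are optimal. CRYPTO, 2009.

[13] A. Stephenson, R. Allison and E. Pyzer-Knapp. Provably reliable large-scale sampling from Gaussian processes. arXiv:2211.08036, 2022.

[14] L. Celli and G. Peccati. Entropic bounds for conditionally Gaussian vectors and applications to neural networks. arXiv:2504.08335, 2025.

[15] B. Rakhshan and G. Rabusseau. Tensorized random projections. AISTATS, 2020.

[16] F. Giovagnini, S. Kotitsas and M. Romito. Universality in deep neural networks: an approach via the Lindeberg exchange principle. arXiv:2605.02771, 2026.

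[17] A. Cotter, J. Keshet and N. Srebro. Explicit approximations of the Gaussian kernel. arXiv:1109.4603, 2011.

[18] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[19] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[20] D. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque*, 1988.

[21] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, 1999.

## A Preliminaries

### A.1 Bounding the total variation distance

The next lemma is the conditional KL argument of [13], applied one query at a time.

**Lemma 6.** *For jointly distributed random functions $f,f'$, the transcripts of any test are within TV distance*
$$\frac1{2\sigma}\Big(\mathbb E\sum_t(f(x_t)-f'(x_t))^2\Big)^{1/2},$$
*where the $x_t$ are generated by interacting with $f$.*

*Proof.* Given $(f,f')$, the chain rule shows that the KL divergence is the conditional expectation of $\sum_t(f(x_t)-f'(x_t))^2/(2\sigma^2)$. Apply convexity and Pinsker's inequality. ∎

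**Lemma 7.** *Let $\sigma,\delta\le1$. Suppose each $f(x)$ is a polynomial of degree at most $q$ in the same $P$ independent standard Gaussians, with absolute coefficient sum at most $S\ge1$. Then $w=O(q\log2q+\log(2PSn/(\sigma\delta)))$ bits per Gaussian reproduce every transcript to TV distance $\delta$.*

*Proof.* Write each Gaussian as $\Phi^{-1}(U)$, and move $U$ to the midpoint of its dyadic interval of length $2^{-w}$. Except with probability $4P2^{-w/2}$, every $U$ is at least $2\cdot2^{-w/2}$ from $\{0,1\}$. On that event all values are at most $\sqrt w$ in modulus. Each moves by at most $2^{-w/2}$, since $(\Phi^{-1})'(u)\le2/\min(u,1-u)$. Thus $f$ changes uniformly by at most $qSw^{q/2}2^{-w/2}$. Apply Lemma 6 on this event. ∎

### A.2 Clipping

Put $B=\log n$. Clipping a model to $[-B,B]$ preserves its number of active bits and the feed-forward property.

**Lemma 8.** *Suppose the target has bounded variance and $\mathrm{Adv}_n(F)\le1-\alpha$. For a non-adaptive test with at most $n$ queries, any event $E$ of GP probability $1-o(1)$ has probability at least $\alpha-o(1)$ under the clipped model.*

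*Proof.* The event $E'=E\cap\{\max_t|y_t|\le B/2\}$ has GP probability $1-o(1)$, and so has probability at least $\alpha-o(1)$ under $F$. With probability $1-o(1)$ all $|\sigma\xi_t|\le B/2$. If both events hold, no queried value is clipped. ∎

### A.3 Hypercontractivity

For $h:\{\pm1\}^d\to\mathbb R$, write $h=\sum_S\hat h(S)\chi_S$ and $T_\rho h=\sum_S\rho^{|S|}\hat h(S)\chi_S$. Superscripts such as $h^{\le k}$ restrict the degree $|S|$. Norms use the uniform measure, and $\|\cdot\|$ is the $L^2$ norm.

The Bonami–Beckner inequality [18] states that $\langle h,T_\rho h\rangle\le\|h\|_{1+\rho}^2$ for $\rho\in[0,1]$. By Hölder's inequality,
$$\langle h,T_\rho h\rangle\le\Pr(h\ne0)^{\frac{1-\rho}{1+\rho}}\,\|h\|^2.\tag{1}$$
Taking $\rho=1/3$ gives
$$\|h^{\le k}\|^2\le3^k\,\Pr(h\ne0)^{1/2}\,\|h\|^2.\tag{2}$$

## B Sparsely Activated Models

### B.1 Proof of Lemma 1

Fix $\varepsilon\in(0,1/6)$. We work with the clipped model, still denoted $F$, and assume $m\ge1$. By setting surplus coordinates to zero we may assume $d\le\log^2n$.

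**Restriction to a cube.** Let $k\le d/2$ be maximal with $N:=\binom dk\le n^{1-3\varepsilon}$. Since $\binom dk\ge(d/k)^k$ and $d/\log n\to\infty$,
$$k=o(\log n),\qquad N\ge n^{1-3\varepsilon}/d=n^{1-3\varepsilon-o(1)}.$$
Put $p=k/d$, and choose $\ell\in(0,1]$ with $e^{-\ell^2/2}=1-2p$. Identify $\{0,\ell\}^d$ with $\{\pm1\}^d$. There the kernel is $\prod_i(1-p+px_iy_i)$, so the Fourier coefficients of the GP are independent, with variances
$$\lambda_{|S|}=p^{|S|}(1-p)^{d-|S|}.$$
As $k$ is a mode of $\mathrm{Bin}(d,p)$, we have $N\lambda_k\ge1/(d+1)$. Hence $\lambda_k\ge n^{-1+3\varepsilon-o(1)}$.

Let $r\ge k$ be minimal with $(ek/r)^r\le n^{-10}$. For every constant $c>0$, the value $\lceil c\log n\rceil$ eventually satisfies this inequality, so $r=o(\log n)$. The binomial tail bound gives
$$\sum_{|S|\ge r}\lambda_{|S|}\le n^{-10}.\tag{3}$$

We now run two non-adaptive tests on the same function. Together they use $o(n)$ queries.

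**First test: smoothness.** Draw $x$ uniformly. Independently give each coordinate a colour, equal to $0$ with probability $1/2$ and otherwise uniform in $\{1,\dots,r\}$. For $u\in\{\pm1\}^r$, let $x^u$ be $x$ with the coordinates of each colour $j\ge1$ multiplied by $u_j$. For a function $f$ define
$$Z=2^{-r}\sum_uu_1\cdots u_r\,f(x^u).$$
By orthogonality, $\mathbb EZ^2=\sum_Sw_S\hat f(S)^2$, where $w_S$ is the probability that $S$ contains every nonzero colour an odd number of times.

Clearly $w_S=0$ if $|S|<r$. If $|S|\ge r$, condition on the colours of all but $r$ elements of $S$, and suppose that $j$ nonzero colours then have even count. It suffices that the remaining elements supply these colours once each and are otherwise coloured $0$. This has probability
$$\frac{r!}{(r-j)!}(2r)^{-j}2^{-(r-j)}\ge2^{-r}\frac{r!}{r^r}\ge(2e)^{-r}.$$
Therefore
$$(2e)^{-r}\|f^{\ge r}\|^2\le\mathbb EZ^2\le\|f^{\ge r}\|^2.\tag{4}$$

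Put $\Delta=n^{-1+\varepsilon/2}$. For each scale $a\in\{B,B/2,B/4,\dots\}$ with $a^2\ge\Delta$, do the following.

- Draw $\lceil a^2B^2/\Delta\rceil$ independent copies of $Z$.
- Estimate each by querying its $2^r$ points $\lceil B^2/a^2\rceil$ times each.
- Reject if an estimate exceeds $a/2$ in modulus.

Each of the $O(\log n)$ scales uses at most $4\cdot2^rB^4/\Delta=n^{1-\varepsilon/2+o(1)}$ queries. Each estimate has Gaussian error with standard deviation at most $\sigma a/B$. So with probability $1-o(1)$, every error is at most $a/4$.

By (3), (4) and Markov's inequality, the GP passes with probability $1-o(1)$.

Now fix $\theta$. If $\Pr(|Z|>a)>\Delta/a^2$ at some scale, then some copy exceeds $a$ except with probability $e^{-B^2}$, and the test rejects with probability $1-o(1)$. Otherwise, since $|Z|\le B$,
$$\mathbb EZ^2\le4\Delta+\sum_a4a^2\Pr(|Z|>a)=O(\Delta\log n).$$
By (4), $\theta$ then lies in
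$$\mathcal G=\{\theta:\|F_\theta^{\ge r}\|^2\le n^{-1+\varepsilon}\}.$$
Thus the probability that the model passes with $\theta\notin\mathcal G$ is $o(1)$.

**Second test: information.** Query $n'=\lfloor n^{1-2\varepsilon}\rfloor$ independent uniform points, and let $z$ be this transcript. Let $q_\theta(z)$ be its density given $\theta$, let $q=\mathbb E_\theta q_\theta$, and let $\gamma$ be its density under the GP. The reference measure is uniform in the points and Lebesgue in the responses. Put $c_0=(2\pi e\sigma^2)^{-n'/2}$.

The kernel matrix satisfies $K\succeq\lambda_k\Psi\Psi^\top$, where $\Psi$ is the $n'\times N$ matrix of degree-$k$ characters. The rows of $\Psi$ are independent and isotropic, with squared norm $N$. The matrix Chernoff bound [19] gives $\Psi^\top\Psi\succeq(n'/2)I$ except with probability $Ne^{-n'/(8N)}=o(1)$. On that event, since $\lambda_kn'\to\infty$,
$$\tfrac12\log\det(I+K/\sigma^2)\ge\tfrac N2\log\Big(1+\frac{\lambda_kn'}{2\sigma^2}\Big)\ge N.$$

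A $\chi^2_{n'}$ variable is within $N/4$ of $n'$ with probability $1-o(1)$, because $N/\sqrt n\to\infty$. Also, the GP probability that $q>n\gamma$ is at most $1/n$, by Markov's inequality. Hence, with GP probability $1-o(1)$,
$$q(z)\le n\gamma(z)\le nc_0e^{-7N/8}.$$
By Lemma 8, with model probability at least $\alpha-o(1)$ this inequality holds and the first test passes. Under the model, the same $\chi^2$ estimate gives $q_\theta(z)\ge c_0e^{-N/8}$ with probability $1-o(1)$. Consequently
$$\Pr\big(\theta\in\mathcal G,\ q_\theta(z)\ge e^{N/2}q(z)\big)\ge\alpha-o(1).\tag{5}$$

**Stability under resampling.** Put $\eta=9^{-r}/16=n^{-o(1)}$ and $\nu=\alpha^2\eta/(2m)$. Obtain $\theta'$ from $\theta$ by resampling each bit independently with probability $\nu$. An evaluation reads at most $m$ bits, so $\Pr(F_\theta(x)\ne F_{\theta'}(x))\le\nu m$ for every $x$.

Call the pair *close* if $F_\theta$ and $F_{\theta'}$ differ on at most an $\eta$ fraction of the cube. By Markov's inequality, the pair is close with probability at least $1-\alpha^2/2$.

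Suppose it is close and $\theta,\theta'\in\mathcal G$. For $v=F_\theta-F_{\theta'}$, inequality (2) gives $\|v^{<r}\|\le\|v\|/2$. Hence
$$\|v\|\le2\|v^{\ge r}\|\le4n^{(-1+\varepsilon)/2}.$$
It follows that
$$\int(\sqrt{q_\theta}-\sqrt{q_{\theta'}})^2\le\mathrm{KL}(q_\theta,q_{\theta'})=\frac{n'\|v\|^2}{2\sigma^2}\le\frac{8n^{-\varepsilon}}{\sigma^2}.\tag{6}$$

**Conclusion.** Define
$$h_\theta(z)=\mathbf 1_{\mathcal G}(\theta)\big(\sqrt{q_\theta(z)}-e^{N/8}\sqrt{q(z)}\big)_+,\qquad a_\theta^2=\int h_\theta^2\le1.$$
By (5), $\mathbb Ea_\theta\ge\mathbb Ea_\theta^2\ge\alpha-o(1)$. The Fourier expansion of $T_{1-\nu}$ shows that $\mathbb Ea_\theta a_{\theta'}\ge(\mathbb Ea_\theta)^2$.

For a close pair in $\mathcal G$, inequality (6) gives
$$\int h_\theta h_{\theta'}\ge a_\theta a_{\theta'}-\tfrac12\int(h_\theta-h_{\theta'})^2\ge a_\theta a_{\theta'}-o(1).$$
If either string is outside $\mathcal G$, both $\int h_\theta h_{\theta'}$ and $a_\theta a_{\theta'}$ vanish. For a pair that is not close, we use $\int h_\theta h_{\theta'}\ge a_\theta a_{\theta'}-1$. Averaging,
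$$\mathbb E\int h_\theta h_{\theta'}\ge\alpha^2/2-o(1).$$

On the other hand, for fixed $z$ Markov's inequality gives $\Pr_\theta(h_\theta(z)\ne0)\le e^{-N/4}$. Apply (1) in the variable $\theta$ with $\rho=1-\nu$, and integrate over $z$:
$$\mathbb E\int h_\theta h_{\theta'}\le e^{-N\nu/8}.$$
Thus $N\nu=O(1)$, so $m=\Omega(\eta N)=n^{1-3\varepsilon-o(1)}$. As $\varepsilon$ was arbitrary, the lemma follows. ∎

### B.2 Proof of Lemma 2

Fix a small $\varepsilon>0$. Clip the model, assume $d\le\log^2n$, and restrict to $\{\pm d^{-1/2}\}^d$. Let $k\le d/2$ be the largest even integer with $N=\binom dk\le n^{1-\varepsilon}$. Then $k\to\infty$, $k=o(\log n)$ and $N=n^{1-\varepsilon-o(1)}$.

Let $Pf\in\mathbb R^N$ be the vector of degree-$k$ Fourier coefficients of $f$. Expanding the kernel in characters shows that, under the GP, $Pf\sim\mathcal N(0,\lambda I)$ with $\lambda\ge c_kk!/d^k$. Hence
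$$\mu:=N\lambda\ge c_k(1-k/d)^k\ge n^{-o(1)}.$$

**A codebook for the model.** Let $A_i$ be the set of inputs that read bit $i$. Since the model is feed-forward, $A_i$ is determined by $\theta_{<i}$. Call $i$ *heavy* if $A_i$ has measure greater than $\eta=n^{-\varepsilon}$, and *light* otherwise. There are at most $m/\eta$ heavy bits.

Draw $t=\lceil n^{2\varepsilon}\rceil$ uniform inputs. Let $\mathcal H$ record these inputs and the bits they read. Suppose for a contradiction that $tm\le N$. Then every heavy bit is recorded, except with probability $(m/\eta)e^{-\eta t}=o(1)$.

Given $\mathcal H$, the unrecorded bits are independent and uniform. Put $G=\mathbb E[F_\theta\mid\mathcal H]$ and
$$\Delta_i=\mathbb E[F_\theta\mid\mathcal H,\theta_{\le i}]-\mathbb E[F_\theta\mid\mathcal H,\theta_{<i}].$$
The function $\Delta_i$ is zero if bit $i$ is recorded. It is also zero outside $A_i$: given $\theta_{<i}$, the value at such an input does not depend on $\theta_i$.

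So $F_\theta-G$ equals $U=\sum_i\mathbf 1_{\{i\text{ light}\}}\Delta_i$ with probability $1-o(1)$. Lightness is predictable, so the summands are martingale differences. By (2),
$$\mathbb E|PU|^2\le3^k\sqrt\eta\sum_i\mathbb E\|\Delta_i\|^2\le3^k\sqrt\eta\,B^2=o(\mu).$$
We can therefore fix the $t$ inputs so that $|PF_\theta-PG|\le\sqrt\mu/20$ with probability $1-o(1)$. The vector $PG$ now ranges over a fixed set $\mathcal C$ of at most $2^{tm}\le2^N$ points.

**The test.** Query $n$ fresh uniform points and form the empirical coefficients $\hat g_S=n^{-1}\sum_jy_j\chi_S(x_j)$ for $|S|=k$. Under either law,
$$\mathbb E|\hat g-Pf|^2=O(NB^2/n)=o(\mu).$$
The event $\mathrm{dist}(\hat g,\mathcal C)>\sqrt\mu/10$ thus has model probability $o(1)$.

Under the GP, bounding the density by its maximum shows that any ball of radius $\sqrt\mu/5$ contains $Pf$ with probability at most $(\sqrt e/5)^N$. Since $2\sqrt e/5<1$, the event has GP probability $1-o(1)$. This contradicts Lemma 8. Hence $m>N/t=n^{1-3\varepsilon-o(1)}$, with $\varepsilon$ arbitrary. ∎

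## C Matrix Product Features

For a large absolute constant $C_0$, set
$$s=2\lceil C_0L\rceil,\quad p=\lceil s^2d\log(5sd)\rceil,\quad\Lambda=4p^{3/2},\quad D=\Big\lceil\frac{s^3\Lambda^4n}{\sigma^2\delta}\Big\rceil,\quad\tau=\frac n{\sigma^2D}.$$
In particular $\tau\le\delta/(s^3\Lambda^4)$.

Let $H=(\mathbb R^s)^{\otimes d}$ and $\phi(x)=\bigotimes_i\big(e^{-x_i^2/2}x_i^j/\sqrt{j!}\big)_{j<s}$. This is a *product vector*, with $|\phi(x)|\le1$. A feature of Algorithm 1 equals $\langle\psi,\phi(x)\rangle$, where
$$\psi=(T+\bar T)/\sqrt2,\qquad T_{j_1\dots j_d}=b^{-(d-1)/2}A_{1,j_1}\cdots A_{d,j_d}.$$

### C.1 Moments of a feature

Call $M\in H^{\otimes2j}$ *balanced* if, for some set of $j$ of its slots, it is an orthogonal map from those slots to the other $j$.

By Wick's formula, $\mathbb E[T^{\otimes j}\otimes\bar T^{\otimes j'}]=0$ for $j\ne j'$, and
$$\mathbb E[T^{\otimes j}\otimes\bar T^{\otimes j}]=\sum_{\pi_1,\dots,\pi_d\in S_j}\ \prod_{i<d}b^{\,\mathrm{cyc}(\pi_i^{-1}\pi_{i+1})-j}\ U_\pi.$$
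Here $U_\pi$ is the orthogonal map of $H^{\otimes j}$ that permutes the $i$th tensor factors by $\pi_i$, for each $i$. Each cycle contributes one free bond index.

We have $\sum_{\pi\in S_j}b^{\mathrm{cyc}(\pi)-j}=\prod_{l<j}(1+l/b)$. For $j\le s$, the weights therefore sum to at most $j!\,e^{dj^2/(2b)}\le2\,j!$. Expanding $(T+\bar T)^{\otimes2j}$ gives the following property of $u=\psi$.

**(M)** *The vector $u$ is symmetric and has identity covariance. For $2j\le s$, the tensor $\mathbb Eu^{\otimes2j}$ is a nonnegative combination of balanced tensors, of total weight at most $2(2j-1)!!\le2s^j$.*

By Wick's formula, a standard Gaussian vector in $H$ also satisfies (M). The property implies
$$\|\langle u,z\rangle\|_{L^s}\le2\sqrt s\,|z|\qquad(z\in H).\tag{7}$$

### C.2 Iterated integrals along adaptive directions

Let $W$ be a Brownian motion on $[0,n]$, with filtration $(\mathcal F_t)$. Let $e_t\in H$ be predictable, and put $V=\int_0^ne_te_t^\top dt$. Assume that almost surely, for some random points $x_1,\dots,x_n$,
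$$V\preceq\beta I,\qquad V\preceq\frac\tau n\sum_{t=1}^n\phi(x_t)\phi(x_t)^\top.\tag{8}$$
For $M\in H^{\otimes l}$, define martingales by
$$J_0(t)=M,\qquad J_i(t)=\int_0^tJ_{i-1}(v)(e_v,\cdot)\,dW_v.$$
Each step contracts the first remaining slot. Put $I_l(M)=J_l(n)\in\mathbb R$.

**Lemma 9.** *If $M$ is balanced of order $2j\le s$, then $\|I_{2j}(M)\|_{L^p}\le\Lambda^{2j}(\tau\beta)^{j/2}$.*

*Proof.* Let $A$ be the set of $j$ slots in the definition of balance. For a tensor on slots $i+1,\dots,2j$, insert unit product vectors into the slots that belong to $A$, and take the Euclidean norm in the others. Let $N_i$ be the supremum of this quantity over the inserted vectors. Then $N_0(M)=1$. It suffices to prove
$$\|N_i(J_i(n))\|_{L^p}\le\Lambda\kappa_i\,\|N_{i-1}(J_{i-1}(n))\|_{L^p},\tag{9}$$
where $\kappa_i=\sqrt\tau$ for $i\in A$ and $\kappa_i=\sqrt\beta$ otherwise.

Fix the inserted vectors in the slots of $A$ after slot $i$. Then $J_{i-1}(t)$ becomes a martingale $R(t)$ of linear maps acting on slot $i$. Since $e_t$ is $\mathcal F_t$-measurable, Jensen's inequality gives
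$$|R(t)e_t|^2\le\mathbb E\big[|R(n)e_t|^2\mid\mathcal F_t\big].$$

We use two standard inequalities. First, a Hilbert-valued martingale $X$ satisfies $\|X\|_{L^p}\le(p-1)\|[X]^{1/2}\|_{L^p}$ for $p\ge2$ [20]. Second, for $Z_t\ge0$, the dual form of Doob's maximal inequality is
$$\Big\|\int\mathbb E[Z_t\mid\mathcal F_t]\,dt\Big\|_{L^{p/2}}\le\frac p2\Big\|\int Z_t\,dt\Big\|_{L^{p/2}}.$$
Together they give
$$\Big\|\int_0^nR(t)e_t\,dW_t\Big\|_{L^p}\le p\sqrt{p/2}\ \big\|\mathrm{tr}(R(n)VR(n)^\top)^{1/2}\big\|_{L^p}.$$
By (8), the trace is at most $\beta\|R(n)\|_F^2$, and also at most $\tau\max_t|R(n)\phi(x_t)|^2$. Use the first bound if $i\notin A$ and the second if $i\in A$. In both cases the trace is at most $\kappa_i^2N_{i-1}(J_{i-1}(n))^2$.

It remains to take the supremum. The inserted vectors have at most $sd$ factors, each a unit vector in $\mathbb R^s$. Take a $1/(2sd)$-net for each factor. The product net has at most $(5sd)^{s^2d}\le e^p$ points, so its maximum costs a factor $e$ in $L^p$. By multilinearity, the supremum is at most twice this maximum. Since $2ep\sqrt{p/2}\le\Lambda$, we obtain (9). ∎

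### C.3 Proof of Lemma 3

Fix a test, and condition on its randomness. Replace $\psi_1,\dots,\psi_D$, in this order, by independent standard Gaussian vectors in $H$.

**One replacement.** At step $i$, condition on $\psi_{i+1},\dots,\psi_D$ and subtract their contribution from the responses. Revealing them can only increase the TV distance. The responses become
$$y_t=\langle G+u/\sqrt D,\ \phi(x_t)\rangle+\sigma\xi_t,\qquad G\sim\mathcal N(0,vI),\quad v=\frac{i-1}D.$$
We must compare two laws of $u$, both satisfying (M). We use the transcript law for $u=0$ as the reference measure.

Let $\Phi$ have rows $\phi(x_t)^\top$, and take the lower triangular Cholesky factorisation $CC^\top=v\Phi\Phi^\top+\sigma^2I$. Let $e_t^\top$ be row $t$ of $C^{-1}\Phi/\sqrt D$, and put $\zeta=C^{-1}y$. The vector $e_t$ depends only on $x_1,\dots,x_t$. Under the reference law, $\zeta_t$ is standard normal and independent of the past.

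The likelihood ratio for a fixed $u$ is
$$\mathcal E(u)=e^{X-Q/2},\qquad X=\sum_t\zeta_t\langle u,e_t\rangle,\quad Q=\sum_t\langle u,e_t\rangle^2.$$
Moreover,
$$V=\sum_te_te_t^\top=D^{-1}\Phi^\top(v\Phi\Phi^\top+\sigma^2I)^{-1}\Phi.$$
So $V\preceq\Phi^\top\Phi/(\sigma^2D)$, and $V\preceq I/(i-1)$ when $i\ge2$. Since $\tau\le1$, condition (8) holds with $\beta=2/i$ for all $i\ge1$.

Realise $\zeta_t$ as $W_t-W_{t-1}$, and extend $e_t$ as a constant on $(t-1,t]$. By Itô's formula, the coefficient of $\lambda^l$ in $e^{\lambda X-\lambda^2Q/2}$ is $I_l(u^{\otimes l})$ [21, Ch. IV, §3]. Put
$$P(u)=\sum_{l=0}^sI_l(u^{\otimes l}).$$

**The remainder.** In this paragraph, expectations are over the reference law and an independent $u$. Let $Y=|X|+\sqrt Q$. Cauchy's estimate on $|\lambda|=1/Y$ gives $|I_l(u^{\otimes l})|\le eY^l$.

If $Y\le1/2$, then $|\mathcal E-P|\le2eY^{s+1}$. If $Y>1/2$, then $(P-\mathcal E)_+\le|P|\le2e(2Y)^s$. In both cases $(P-\mathcal E)_+\le2e(2Y)^s$. Since $\mathbb E\mathcal E=\mathbb EP=1$,
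$$\mathbb E|\mathcal E-P|=2\,\mathbb E(P-\mathcal E)_+\le4e\,\mathbb E(2Y)^s.$$

We have $\mathrm{tr}\,V\le\tau$, so Burkholder's inequality gives $\|\int e_t\,dW_t\|_{L^s}\le s\sqrt\tau$. By (7) and Minkowski's inequality,
$$\|X\|_{L^s}\le2s^{3/2}\sqrt\tau,\qquad\|\sqrt Q\|_{L^s}\le2\sqrt{s\tau}.$$
Hence $\|2Y\|_{L^s}\le8s^{3/2}\sqrt\tau\le1/2$, and
$$\mathbb E|\mathcal E-P|\le4e\,2^{-s}.$$

**The polynomial part.** By linearity, $\mathbb E_uP(u)=\sum_lI_l(\mathbb Eu^{\otimes l})$. The odd terms vanish. The terms $l=0,2$ agree for the two laws of $u$. For either law, (M) and Lemma 9 bound the $L^1$ norm of the remaining terms by
$$\sum_{j\ge2}2\big(s\Lambda^2\sqrt{\tau\beta}\big)^j\le4s^2\Lambda^4\tau\beta,$$
where we used $s\Lambda^2\sqrt{\tau\beta}\le\sqrt{2/s}\le1/2$.

The TV distance at step $i$ is half the $L^1$ distance between the two averaged likelihood ratios. It is therefore at most $8s^2\Lambda^4\tau/i+4e2^{-s}$. The sum over $i$ is at most
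$$\frac{8\delta\log(eD)}s+4eD2^{-s}.$$
Since $\log D=O(L+\log s)$ with an absolute constant, this is at most $\delta/3$ for large $C_0$.

**Truncation and precision.** After all replacements the function is $\langle g,\phi(x)\rangle$, with $g$ standard Gaussian. The exact GP is this function plus an independent centred process, whose variance is $1-|\phi(x)|^2\le d/s!$. By Lemma 6, omitting that process costs at most $\sqrt{nd/s!}/(2\sigma)\le\delta/3$.

The sampler is a polynomial of degree $d$ in $O(Ddsb^2)$ real Gaussians, with absolute coefficient sum at most $\sqrt{2D}(2bs)^d$. By Lemma 7, using $O(dL)$ bits per Gaussian costs a further $\delta/3$. An evaluation takes $O(Ddsb^2)$ arithmetic operations. Both resource counts have the claimed form. ∎

### C.4 Proof of Lemma 4

Write the GP as $e^{-|x|^2/2}\sum_{a\in\mathbb N^d}g_ax^a/\sqrt{a!}$, with independent standard Gaussians $g_a$. Let $K\ge d$ be minimal with $(ed/K)^K\le n^{-2}$. As for $r$ in appendix B.1, $K=o(\log n)$.

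Keep the terms with $|a|<K$. There are at most $2^{K+d}=n^{o(1)}$ of them. The independent remainder has variance $\Pr(\mathrm{Poisson}(|x|^2)\ge K)\le n^{-2}$. Lemmas 6 and 7 give $\mathrm{Adv}_n=o(1)$ with $O(\log n)$ bits per coefficient. ∎

## D Summary of bounds

The table assumes constant noise and accuracy, and $\omega(\log n)\le d\le n^{o(1)}$.

| Model | Kernel | Queries | Active parameters or bits |
|---|---|---|---|
| Fourier features [13] | RBF | fixed | $n^{2+o(1)}$ suffice |
| MPF (Lemma 3) | RBF | adaptive | $n^{1+o(1)}$ suffice |
| Any (Lemma 1) | RBF | non-adaptive | $n^{1-o(1)}$ needed |
| Any feed-forward (Lemma 2) | Matérn, ReLU | non-adaptive | $n^{1-o(1)}$ needed |

## E Further work

We have not determined the exponent when $d=\Theta(\log n)$, or the optimal dependence on $d$. For the kernels of Lemma 2, we prove neither a bound for models with shared weights nor a matching sampler. Finally, our lower bounds use computationally unbounded tests. Whether a cheaper model can fool every efficient test remains open.
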